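# Collusion-Proof Protocols for the Ordinal Random Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ordinal random assignment problem, a lottery matches $n$ players with strict preferences to $n$ items. Chan, Wen, Xie and Xue showed that when the players draw the lottery themselves, no bounded-round protocol for the probabilistic serial (PS) mechanism protects honest players from harm. We ask whether a protocol can instead ensure that deviating players do not benefit. Call a protocol *collusion-proof* if no coalition, by deviating arbitrarily and then exchanging its items, can make every member weakly better off and some member strictly better off, in the sense of stochastic dominance. We assume public preferences, a broadcast channel and ideal commitments.

We prove that a lottery with rational probabilities has a collusion-proof protocol, terminating with probability 1, if and only if it is ordinally efficient. In particular, PS can be realized exactly. For any $\eta>0$, one parameter setting makes its honest execution finish in $O(n\log n)$ rounds except with probability $\eta$. Another setting adds $(1-\epsilon)$-maximin security against Byzantine adversaries, in $\mathrm{poly}(n,1/\epsilon)$ expected rounds. The exception cannot be removed: for every even $n\ge4$, no collusion-proof protocol realizes PS in a bounded number of rounds. We also prove the analogous characterization for public cardinal utilities.

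**Keywords:** random assignment · probabilistic serial · distributed protocols · strong equilibrium

## 1 Introduction

A random assignment mechanism turns the preference orders of $n$ players over $n$ items into a lottery over matchings. The lottery is *ordinally efficient* if no other lottery gives everyone a weakly better item distribution and someone a strictly better one. The *probabilistic serial* (PS) mechanism of Bogomolnaia and Moulin [BM01] is ordinally efficient and treats equal players equally.

**Drawing the Lottery without an Authority.** Chan, Wen, Xie and Xue [CWXX23] let the players draw the lottery by a distributed protocol. Their requirement is *maximin security*: whatever the others do, an honest player's item distribution must not get worse. They proved that no bounded-round maximin secure protocol achieves both ordinal efficiency and a strong form of equal treatment. This excludes PS, and their positive results guarantee only ex-post efficiency.

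**Harm versus Gain.** With a single prize, protecting the honest players is the same as denying any gain to the others. As [CWXX23] point out, the two goals differ for assignments, and they pursue the first. Their attack harms an honest player, but need not benefit the attacking coalition. We ask about the second goal.

> *Which lotteries can the players draw by a protocol in which no coalition can gain?*

We allow coalitions of any size. Their members may deviate arbitrarily during the protocol and exchange their items afterwards. The preference profile is public, so misreporting is not among the deviations.

### 1.1 Technical Challenges

**A Duel Is Not Enough.** Consider four players, two good items and two bad items:

$$
\begin{array}{ll}
1^+:\ g_1\succ g_2\succ b_1\succ b_2, \qquad & 1^-:\ g_1\succ g_2\succ b_2\succ b_1,\\
2^+:\ g_2\succ g_1\succ b_2\succ b_1, \qquad & 2^-:\ g_2\succ g_1\succ b_1\succ b_2.
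\end{array}
$$

Here PS is a fair coin. The players of the winning sign get their favorite items, and the other two get their favorite bad items.

Since $1^+$ and $1^-$ have opposite interests, one might let them toss the coin by Blum's protocol [Blu83]. However, the coalition $\{1^+,1^-,2^+\}$ can then make $2^-$ always lose. It holds both good items, tosses a private coin, and redistributes accordingly. No member is worse off, and $1^+$ always gets a good item. If all four players toss the coin together, the last one to open a commitment can still abort after learning the result.

**Aborts Are Hard to Punish.** Every item must be assigned, so whatever is taken from an aborting player goes to someone else, possibly an accomplice. The punishment must therefore reach the honest players, whose identities are unknown. It also cannot fully compensate them according to their own preferences, since that would be maximin security.

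**Our Approach.** We compensate according to a single order on the items, which ordinal efficiency supplies. The protocol ensures that an honest player's distribution never decreases *lexicographically* in this order, whereas a profitable deviation would force such a decrease.

To obtain this guarantee, we run a tournament whose contestants are the assignments in the lottery. In each coin toss, players with earlier items at stake open their commitments later. A player who fails to open pays a small share of its earlier item to the affected players who have already opened.

### 1.2 Our Contributions

All results are in the model of Section 2: public preferences, broadcast and ideal commitments. Lotteries have rational probabilities, and protocols terminate with probability 1 whenever some player is honest.

**Theorem 1.1 (Characterization).** *A lottery is realized by a collusion-proof protocol if and only if it is ordinally efficient. In that case, the protocol can be chosen with two stronger properties.*

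* *(a) If a deviation leaves every member of the coalition weakly better off, then it changes no player's item distribution.*
* *(b) A player who deviates alone receives a distribution that is dominated by its honest one.*

By (a), an honest player can be harmed only by a coalition in which some member accepts a lower probability of receiving one of its top $k$ items, for some $k$. By (b), honest play is a Nash equilibrium for all utilities consistent with the preferences.

**Theorem 1.2 (Protocols for PS).** *Let $\eta,\epsilon\in(0,1)$. PS is realized exactly by protocols satisfying (a), (b) and either one of the following.*

1. *Except with probability $\eta$, the protocol takes $O(n\log n)$ rounds when all players are honest, and $O(n^2\log n)$ rounds against up to $n-1$ Byzantine players. The constants do not depend on $\eta$.*
2. *Against up to $n-1$ Byzantine players, the protocol is $(1-\epsilon)$-maximin secure and takes $O(\epsilon^{-2}n^6\log^2 n)$ rounds in expectation.*

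Although $\eta$ can be made arbitrarily small at no cost in this round bound, it cannot be made zero.

**Theorem 1.3 (Impossibility with Bounded Rounds).** *For every even $n\ge4$, there is a profile with the following property. If a lottery is ordinally efficient and gives each player a distribution dominating the uniform one, then no bounded-round collusion-proof protocol realizes it. This applies to PS, and holds even for fail-stop coalitions of at most $n-1$ players that may exchange items.*

Stochastic dominance is only a partial order, so players with specific utilities might accept a trade-off that Theorem 1.1 does not exclude. When the utilities are known, this can be ruled out too.

**Theorem 1.4 (Cardinal Utilities).** *Fix public rational utilities. A lottery is ex-ante Pareto efficient for these utilities if and only if it is realized by a protocol in which no coalition can weakly raise the expected utility of every member and strictly raise that of one.*

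Our bound on the expected number of rounds in Theorem 1.4 depends on the utilities, and need not be polynomial in their bit length.

**Paper Organization.** Section 2 gives the model, and Section 3 builds the tournament. Section 4 proves Theorems 1.1 and 1.2. Sections 5 and 6 prove Theorems 1.3 and 1.4, and Section 7 lists open questions.

### 1.3 Other Related Work

The closest work is [CWXX23], whose communication model we use. For $n=4$, our hard profile has the same PS matrix as theirs. We change the preferences so that a coalition can make use of what it takes from an honest player.

Collusion-proofness is a form of Aumann's strong equilibrium [Aum59]. Chung et al. [CGLPS18] studied strong equilibrium, maximin fairness and resistance to gains in a coalition's total utility for binary coin tossing. Later work treats coalition sizes [WAS22], more outcomes [TSW24] and general utilities [ZW25]. Those problems have no items to reassign after an abort, which is the resource we use. Tournaments of duels are standard for leader election [CCWS21], and coalition guarantees for several monetary prizes appear in [LCP26].

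Several of our ingredients have precedents.

* Merging the terms of a convex combination in pairs is the scheme of swap rounding [CVZ10].
* Limiting the effect of an abort through many small contributions is a familiar idea, used for approximate maximin security in [CKX24].
* Schulman and Vazirani [SV15] analyze PS under lexicographic preferences, with a trusted mechanism.
* Halpern and Teague [HT04] showed that rational secret sharing needs random termination. Our lower bound also examines the last relevant message, using the martingale view of Cleve and Impagliazzo [CI93].

## 2 Preliminaries

Let $\mathcal N$ be the players and $\mathcal M$ the items, with $|\mathcal N|=|\mathcal M|=n\ge2$. Player $i$ has a strict order $\succ_i$ on $\mathcal M$. An *assignment* $A$ is a bijection from players to items. We write $A(i)$ for the item of player $i$, and identify $A$ with its permutation matrix. Row $i$ of a matrix $X$ is $X_i$, and $e_x$ is the unit vector of item $x$. Logarithms are base 2.

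**Lotteries.** A *lottery* $\mu$ is a list of $L$ distinct assignments with positive rational weights summing to 1. Its *matrix* is $P=\sum_A\mu(A)A$. By the Birkhoff–von Neumann theorem, every rational bistochastic matrix is the matrix of a lottery with $L\le n^2$. We fix a procedure for finding one.

**Communication Model.** Players have independent private randomness and communicate over a broadcast channel in synchronous rounds. They may use *ideal commitments*: a value is fixed when it is committed, and reveals nothing until its owner opens it publicly. The output assignment is a function of the public transcript.

A protocol must terminate with probability 1 whenever at least one player is honest. It *realizes* $\mu$ if its honest execution has output law $\mu$. It has *bounded rounds* if, for some $r$, its honest execution ends within $r$ rounds with probability 1.

**Adversarial Model.** A coalition $S$, fixed in advance, is controlled by one computationally unbounded adversary. The adversary is *rushing*: it sees the honest messages of a round before acting in that round. A *Byzantine* coalition acts arbitrarily. In a *fail-stop* coalition, members follow the protocol, except that they may fall silent permanently.

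### 2.1 Properties of Lotteries

**Definition 2.1 (Dominance and Efficiency).** For vectors $a,b\in\mathbb R^{\mathcal M}$, write $a\succeq_i b$ if, for every $k$, the sum of $a$ over the top $k$ items of player $i$ is at least the corresponding sum of $b$. A lottery with matrix $P$ is *ordinally efficient* if no bistochastic $Q\ne P$ satisfies $Q_i\succeq_iP_i$ for all $i$.

**Fact 2.2 (Supporting Order [BM01]).** *If $P$ is ordinally efficient, the items can be ordered so that $y$ is earlier than $x$ whenever some player $i$ has $y\succ_i x$ and $P(i,x)>0$.*

Indeed, a cycle among these requirements would let the players on it trade a small probability of worse items for better ones.

In PS, every player consumes its favorite remaining item at unit speed for one unit of time, and $P(i,x)$ is the amount of $x$ consumed by $i$. This matrix is rational and ordinally efficient [BM01]. No $k$ items can be exhausted before time $k/n$, so each player gets one of its top $k$ items with probability at least $k/n$. To *realize PS* is to realize a lottery with this matrix.

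### 2.2 Security Notions

A *deviation* of a coalition $S$ is a strategy in the protocol followed by an *exchange*, in which the members permute the items they received. The exchange may depend on their whole view and on fresh randomness. Strategies are Byzantine unless stated otherwise, and for $S=\mathcal N$ we consider only strategies that terminate.

Throughout, $P$ is the matrix of the honest execution, and $Q$ is the expected assignment after a deviation.

**Definition 2.3 (Collusion-Proofness).** A protocol is *collusion-proof* if no coalition $S$ has a deviation with $Q_i\succeq_iP_i$ for all $i\in S$ and $Q_i\neq P_i$ for some $i\in S$.

**Definition 2.4 (Maximin Security [CWXX23]).** A protocol is *$(1-\epsilon)$-maximin secure* if $Q_h\succeq_h(1-\epsilon)P_h$ for every deviation and every honest player $h$. For $\epsilon=0$, it is *maximin secure*.

## 3 Building Blocks

The protocol maintains a lottery and a set of *active* players, initially $\mu$ and $\mathcal N$. Inactive players still receive items, but their messages are ignored. Throughout this section, at least one player is honest.

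### 3.1 A Duel between Two Assignments

A duel has a state $(A,B,q)$. Assignment $A$ has relative weight $q$ and $B$ has relative weight $1-q$, and they are named so that $0<q\le\frac12$. For each state and active set, a *rule* specifies:

* rational step sizes $0<u\le q$ and $0<v<1-q$, depending only on $q$;
* an opening order on the active players;
* for each active player $j$, a rational bistochastic *settlement* matrix $R^j$.

Write
$$X=qA+(1-q)B,\qquad X^0=X+u(B-A),\qquad X^1=X+v(A-B).$$
The duel repeats the following *toss*, which takes at most $n+1$ rounds.

1. *Commit Step.* Write $v/(u+v)=a/D$ with positive integers $a,D$. Each active player commits to a uniform *share* in $\mathbb Z_D$. A player that makes no valid commitment is deemed to have share 0, and to fail when its turn comes. Let $z=0$ if the sum of the shares modulo $D$ lies in $\{0,\dots,a-1\}$, and $z=1$ otherwise.
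2. *Open Step.* The active players open their shares in the specified order, one per round. As soon as a player $j$ fails to do so, the duel ends and returns $R^j$.
3. *Update Step.* If all shares are opened, replace $q$ by $q-u$ when $z=0$, and by $q+v$ when $z=1$. The matrix of the state is now $X^z$. If $q=0$, return $B$. Otherwise, swap the names $A$ and $B$ if needed to restore $q\le\frac12$.

The bit $z$ is defined even when it is never revealed.

**Lemma 3.1 (Unbiased Toss).** *Fix a toss and an honest player $h$. Condition on everything that happens before the round reserved for $h$'s opening, except for $h$'s share in this toss. Then $z=0$ with probability $v/(u+v)$, and hence $\mathbb E[X^z]=X$.*

*Proof.* All shares are fixed in the commit step, and nothing in the conditioning depends on $h$'s share. So the sum of the shares is uniform. ∎

### 3.2 The Tournament

While the current lottery has more than one assignment, the players run the following *layer*.

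1. Pair up the assignments, leaving at most one unpaired. The *weight* $w$ of a pair is the sum of its two weights.
2. Run one duel for each pair, in parallel and with independent shares, until all the duels end. Give the matrix returned by each duel the weight $w$ of its pair. An unpaired assignment keeps its weight.
3. If nobody failed, these weighted assignments form the new lottery. Otherwise, make every player who failed inactive, and decompose the weighted sum of the matrices into a new lottery with at most $n^2$ assignments.

The last remaining assignment is the output. Put
$$W=\max\{L,n^2\},\qquad \Lambda=\lceil\log L\rceil+(n-1)(1+\lceil2\log n\rceil).$$
A layer without a failure halves the list, rounding up. At most $n-1$ layers contain a failure, since each of them deactivates a corrupted player. So there are at most $\Lambda$ layers, each with at most $W$ duels. An honest execution has $\lceil\log L\rceil$ layers.

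**Lemma 3.2 (Termination and Correctness).** *Let $T\ge1$. Suppose that in every state, either $uv\ge1/T$, or both $u=q$ and $v/(u+v)\ge1/T$. Then the tournament realizes $\mu$. Against any adversary, it takes $O(Tn^2\log^2W)$ rounds in expectation.*

*Proof.* By Lemma 3.1, the value $q$ in a duel follows a fixed Markov chain, which a failure can only cut short. Before renaming, a step of the chain has mean 0 and variance $uv$. Thus $q(1-q)\in[0,\frac14]$ falls by $uv$ in expectation, and the expected number of steps with $uv\ge1/T$ is at most $T/4$. Every other step is the last with probability at least $1/T$, so their expected number is at most $T$.

These bounds hold from every state. By Markov's inequality, each block of $\lceil4T\rceil$ tosses ends the duel with conditional probability at least $\frac12$. By a union bound, the longest duel of a layer has $O(T\log W)$ tosses in expectation. Multiplying by $(n+1)\Lambda=O(n^2\log W)$ gives the round bound.

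In an honest execution, the weight of each assignment $A$ is a bounded martingale that starts at $\mu(A)$ and ends in $\{0,1\}$. So $A$ is output with probability $\mu(A)$. ∎

**Definition 3.3 (Safe Rule).** Let $K\subseteq\mathbb R^{\mathcal M}$ be a convex cone containing 0. A rule is *$K$-safe* if, in every state and for all distinct active players $h,j$:

* (S1) if $h$ opens after $j$, then $R^j_h=X_h$;
* (S2) if $h$ opens before $j$, then $R^j_h-X^z_h\in K$ for both $z=0$ and $z=1$.

Thus a player whose share is still hidden keeps its average row. A player who has already opened is compensated for whichever result the adversary may have seen.

**Lemma 3.4 (Accounting).** *Suppose the rule is $K$-safe and satisfies the hypothesis of Lemma 3.2. For every deviation and every honest player $h$,*
$$Q_h-P_h=\mathbb E\Big[\sum w\,(R^j_h-X^z_h)\Big],\tag{3.1}$$
*where the sum is over the tosses in which some player $j$ fails after $h$ has opened. The weights $w$ in this sum total at most $n-1$, and $Q_h-P_h\in K$.*

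*Proof.* Track the weighted sum of the current matrices of all duels and the unpaired assignment, using the returned matrix for a duel that has ended. This sum starts at $P$, ends at the output, and changes only through tosses. The exchange does not affect row $h$.

For a given toss, let $I$ be the indicator that nobody fails before $h$'s turn. If $I=0$, the toss leaves row $h$ unchanged, by (S1). Hence the toss changes row $h$ by
$$I\,w\,(X^z_h-X_h),$$
plus $w(R^j_h-X^z_h)$ if some $j$ fails after $h$ has opened.

The state, $w$ and $I$ are determined by the conditioning in Lemma 3.1, so the displayed term has mean zero. These terms are bounded and the expected number of tosses is finite, so their sum also has mean zero. This proves (3.1).

A duel has at most one failing toss, the weights in a layer total at most 1, and at most $n-1$ layers contain a failure. This bounds the total weight. By (S2), the sum in (3.1) always lies in $K$. Finally, the mean of a bounded random vector taking values in a convex subset of $\mathbb R^n$ lies in that subset. ∎

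## 4 Achieving Collusion-Proofness

Let $P$ be ordinally efficient, and fix an order on the items as in Fact 2.2. Let $K_{\rm lex}$ consist of the zero vector and all vectors whose earliest nonzero coordinate is positive. This is a convex cone, and a sum of its elements is zero only if every term is zero.

**Lemma 4.1 (Gains Are Lexicographic).** *If a distribution $Q_i$ satisfies $Q_i\succeq_iP_i$, then $Q_i-P_i\in K_{\rm lex}$.*

*Proof.* Otherwise, the earliest item $x$ on which the rows differ has $Q(i,x)<P(i,x)$. Then $P(i,x)>0$, so every item that $i$ prefers to $x$ is earlier than $x$, and the rows agree on it. The probability of receiving $x$ or a better item is therefore smaller under $Q_i$, a contradiction. ∎

### 4.1 The Lexicographic Rule

Fix a rational $\delta\in(0,1)$. In state $(A,B,q)$, set
$$u=\min\{q,\delta\},\qquad v=\delta(1-q),\qquad\theta=\tfrac1n\min\{u,\ 1-q-v\}>0.$$

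Player $i$ is *affected* if $A(i)\ne B(i)$. Its *key* is then the earlier of these two items. At most two players have the same key, namely its holders in $A$ and in $B$. We call two such players *rivals*.

**Opening Order.** Among the active players, the unaffected ones open first. The affected ones follow, from the latest key to the earliest. Of two rivals, the one who holds the key in $A$ opens first.

**Settlement.** We say that *$i$ receives $t$ of $x$ from $j$ in return for $y$* when we add $t$ to the entries $(i,x)$ and $(j,y)$, and subtract $t$ from $(j,x)$ and $(i,y)$. This preserves row and column sums.

If $j$ is unaffected, then $R^j=X$. Otherwise, let $x$ be the key of $j$, and obtain $R^j$ from $X$ in two steps.

1. This step applies only if $j$ has a rival $i$ that opens before it, so that $B(j)=x=A(i)$.
   * If $j$ is not the last to open, $i$ receives $v$ of $x$ from $j$ in return for $B(i)$.
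   * If $j$ is the last to open, replace $X$ by $X^1$.
2. Every affected player $i$ that opens before $j$ and is not its rival receives $\theta$ of $x$ from $j$ in return for $B(i)$.

Let $\Pi_\delta$ be the tournament with this rule.

**Lemma 4.2 (Safety).** *The settlements are bistochastic, and the rule is $K_{\rm lex}$-safe. It satisfies the hypothesis of Lemma 3.2 with $T=3/\delta^2$.*

*Proof.* We first check nonnegativity. Step 1 is feasible because $v<1-q$. If $x=A(j)$, step 1 does not apply, and entry $(j,x)$ equals $q\ge n\theta$. If $x=B(j)$, this entry is at least $1-q-v\ge n\theta$ after step 1. Every entry $(i,B(i))$ is also at least $1-q-v$ after step 1. So step 2 is feasible.

If $h$ opens after $j$, then $j$ is not last and no transfer involves $h$. This gives (S1).

For (S2), let $h$ open before $j$. If $h$ is unaffected, its row is the same in $X^0$, $X^1$ and $R^j$. Otherwise $j$ is affected too, with some key $x$, and there are two cases.

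* *Player $h$ is the rival of $j$.* Either version of step 1 gives $R^j_h=X^1_h$. Moreover, $X^1_h-X^0_h=(u+v)(e_x-e_{B(h)})$ lies in $K_{\rm lex}$, because $x$ is earlier than $B(h)$.
* *Player $h$ is not the rival of $j$.* Then $A(h)$ and $B(h)$ are both later than $x$. The vector $R^j_h-X^z_h$ is supported on $\{x,A(h),B(h)\}$, and its coordinate at $x$ is $\theta>0$. So it lies in $K_{\rm lex}$.

Finally, $v\ge\delta/2$. If $q>\delta$, then $uv\ge\delta^2/2$. If $q\le\delta$, then $u=q$ and $v/(u+v)\ge1/3$. ∎

### 4.2 Security Analysis

**Proof of Theorem 1.1.** If a lottery is not ordinally efficient, the coalition $\mathcal N$ can follow the protocol and then exchange items according to a dominating lottery. So efficiency is necessary.

For sufficiency, take any $\Pi_\delta$. It realizes the lottery by Lemmas 3.2 and 4.2.

*Property (a).* Suppose $Q_i\succeq_iP_i$ for all $i\in S$. If $S=\mathcal N$, efficiency gives $Q=P$. Otherwise, $Q_i-P_i\in K_{\rm lex}$ holds for the members by Lemma 4.1, and for the honest players by Lemma 3.4. Both matrices are bistochastic, so
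$$\sum_{i\in\mathcal N}(Q_i-P_i)=0.$$
Hence every term is zero. This proves (a), which implies collusion-proofness.

*Property (b).* Let $j$ deviate alone. It becomes inactive after the first layer in which it fails. So whenever it fails, all players are active and $A,B$ belong to the original lottery. In particular, if $j$ is affected, its key $x$ has $P(j,x)>0$. By Fact 2.2, $j$ prefers $x$ to every later item. Each transfer in the settlement replaces some of $j$'s share of $x$ by a later item, and so lowers its row in the order $\succeq_j$.

We claim that the expected change of row $j$ in each toss is $\preceq_j0$. If $j$ is inactive, the expected change is zero. Otherwise there are two cases.

* *Player $j$ is not the last to open.* By Lemma 3.1 applied to the last opener, $z$ has its prescribed law whether or not $j$ fails. The expected change is therefore zero when $j$ opens. When it fails, we have $R^j_j\preceq_jX_j$.
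* *Player $j$ is the last to open.* Its key $x$ is the earliest item whose holders in $A$ and $B$ differ. Both holders have key $x$, so $x=B(j)$ and step 1 applies. Since $x\succ_jA(j)$, we get $R^j_j\preceq_jX^1_j\preceq_jX^0_j$. Thus the resulting row is dominated by $X^z_j$ whether or not $j$ fails, and $\mathbb E[X^z_j]=X_j$.

Summing over the tosses, as in Lemma 3.4, gives $Q_j\preceq_jP_j$. ∎

### 4.3 Choosing the Parameter

**Lemma 4.3 (Large Steps).** *Let $\eta\in(0,1)$ and $\delta=1-\xi$, where $\xi$ is rational and $0<\xi\le\eta/(4\Lambda W)$. Against any adversary controlling at most $n-1$ players, with probability at least $1-\eta$, every duel ends within two tosses.*

*Proof.* Since $\delta\ge\frac12$, we always have $u=q$. If a duel survives its first toss, the weight of $B$ has fallen to $\xi(1-q)\le\xi$. The second toss therefore has $u\le\xi$ and $v\ge\frac14$. The duel survives it with probability at most $u/(u+v)\le4\xi$. A union bound over at most $\Lambda W$ duels completes the proof. ∎

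**Lemma 4.4 (Small Steps).** *In $\Pi_\delta$, a deviation changes an honest player's probability of receiving an item from any given set by at most $3n\delta$.*

*Proof.* Let $h$ be honest. On any set of items, the mass of $R^j_h$ differs from that of $X_h$ by at most $v+\theta\le2\delta$. The mass of $X^z_h$ differs from that of $X_h$ by at most $\delta$. Now apply (3.1), whose weights total at most $n-1$. ∎

**Proof of Theorem 1.2.** Decompose the PS matrix with $L\le n^2$, so that $W=n^2$ and $\Lambda=O(n\log n)$.

For part 1, choose $\delta$ as in Lemma 4.3. Except with probability $\eta$, an honest execution takes at most $2(n+1)\lceil\log L\rceil$ rounds, and an execution under attack takes at most $2(n+1)\Lambda$ rounds.

For part 2, choose a rational $\delta$ between $\epsilon/(6n^2)$ and $\epsilon/(3n^2)$. By Lemma 4.4, an honest player's probability of receiving one of its top $k$ items falls by at most $\epsilon/n$. Under PS this probability is at least $1/n$, so the protocol is $(1-\epsilon)$-maximin secure. Lemma 3.2 with $T=3/\delta^2$ gives the round bound. ∎

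## 5 Impossibility Result for Bounded Rounds

The rule of Section 4 keeps $v<1-q$, so that a player who has paid its rival still has something left for the others. As a result, no toss is certain to end a duel. We now show that unbounded termination cannot be avoided.

**Example 5.1 (Instance with $2k$ Players).** Let $k\ge2$. For each $s\in\mathbb Z_k$, there are a good item $g_s$, a bad item $b_s$, and two players $s^+$ and $s^-$. Everyone prefers all good items to all bad items. Both $s^+$ and $s^-$ rank $g_s$ first. The favorite bad item of $s^+$ is $b_s$, and that of $s^-$ is $b_{s+1}$. The remaining comparisons are arbitrary.

Let $A^+$ give the plus players their favorite items and the minus players their favorite bad items. Define $A^-$ with the signs reversed. The PS matrix is $P^*=\frac12A^++\frac12A^-$.

**Lemma 5.2 (Unique Lottery).** *In Example 5.1, an ordinally efficient lottery whose rows all dominate the uniform distribution is uniform on $\{A^+,A^-\}$.*

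*Proof.* Each player receives a good item with probability at least $\frac12$. There are $k$ good items and $2k$ players, so equality holds for everyone. Hence $P^*_i\succeq_iP_i$ for every $i$, and efficiency gives $P=P^*$. As a bipartite graph, the support of $P^*$ is a single cycle. Its only perfect matchings are $A^+$ and $A^-$. ∎

### 5.1 Stopping at One Message

Fix any protocol that realizes this lottery. List its messages by round, and within a round by player, counting silence as a message. Messages are finite strings, and a commitment appears only as a notice until it is opened.

We consider only prefixes $\tau$ of this list that have positive probability in the honest execution. Let $\pi(\tau)$ be the probability of output $A^+$ given $\tau$.

Let $\ell$ be the next speaker after $\tau$. In the strategy $\mathsf{Stop}(\tau,m)$, player $\ell$ falls silent permanently if the prefix is $\tau$ and it is about to send $m$. Everything else follows the protocol. Any rushing fail-stop coalition containing $\ell$ can use this strategy.

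**Lemma 5.3 (Common Continuation).** *Conditioned on $\ell$ stopping under $\mathsf{Stop}(\tau,m)$, the output has a law $\rho_\tau$ that does not depend on $m$.*

*Proof.* Each message, including an opening, is a function of the earlier rounds and of its sender's random tape. The event that the execution begins with $\tau$ is therefore an intersection of events, one for each tape. So the tapes remain independent given $\tau$.

Given $\tau$, the message $m$ depends only on $\ell$'s tape. If $\ell$ falls silent, the rest of the transcript depends only on the other tapes. ∎

**Proof of Theorem 1.3.** Use Example 5.1, whose lottery is determined by Lemma 5.2. Suppose the protocol has bounded rounds and is collusion-proof against fail-stop coalitions of at most $n-1$ players.

The empty prefix has $\pi=\frac12$, and complete transcripts have $\pi\in\{0,1\}$. So there is a longest prefix $\tau$ with $0<\pi(\tau)<1$. Its next speaker $\ell$ has two messages $m^+$ and $m^-$ of positive probability, after which the honest output is almost surely $A^+$ and $A^-$ respectively. Assume that $\ell$ is a minus player. The other case is identical with the signs reversed.

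*First coalition.* Let the $k$ minus players use $\mathsf{Stop}(\tau,m^+)$. When $\ell$ stops, each member gives up its favorite bad item, and the coalition receives some set of $k$ items instead.

Every bad item is the favorite bad item of exactly one minus player. The coalition gives each bad item in its set to that player, and gives the good items in its set to the remaining members. No member is worse off than in $A^+$, and some member is better off whenever the set contains a good item. When $\ell$ does not stop, they make no exchange.

Collusion-proofness therefore implies that, almost surely, $\rho_\tau$ gives every minus player a bad item.

*Second coalition.* Choose a minus player $h\ne\ell$, and let $\mathcal N\setminus\{h\}$ use $\mathsf{Stop}(\tau,m^-)$. When $\ell$ stops, the output has law $\rho_\tau$ by Lemma 5.3. So $h$ receives some bad item $b$ instead of the good item $A^-(h)$.

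The coalition holds every item except $b$. It distributes its items as in $A^-$, except that the holder of $b$ in $A^-$ takes $A^-(h)$. That member is better off than in $A^-$, and all other members are unchanged. The stop occurs with positive probability, which contradicts collusion-proofness. ∎

Random termination does not, however, circumvent the impossibility result of [CWXX23] for PS. Their argument is a reduction to Cleve's theorem [Cle86]. In our model it has the following direct version, which shows that $\epsilon>0$ is needed in Theorem 1.2.

**Proposition 5.4.** *In Example 5.1, no protocol realizing PS is maximin secure against fail-stop adversaries, even without a bound on the number of rounds.*

*Proof.* Suppose there is one. Given a prefix $\tau$ with next speaker $\ell$, choose $s$ with $\ell\notin\{s^+,s^-\}$. When $\ell$ alone uses $\mathsf{Stop}(\tau,m)$, both $s^+$ and $s^-$ must receive $g_s$ with probability at least $\frac12$, and hence exactly $\frac12$.

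So $\pi(\tau m)$ equals the probability that $\rho_\tau$ gives $g_s$ to $s^+$. This does not depend on $m$, and hence $\pi(\tau m)=\pi(\tau)$. By induction, $\pi=\frac12$ on every finite prefix. But termination gives a complete transcript of positive probability, on which $\pi\in\{0,1\}$. ∎

## 6 Extension to Cardinal Utilities

Let $U_i(x)$ be player $i$'s rational utility for item $x$, extended linearly to distributions. The matrix $P$ is *ex-ante Pareto efficient* if no bistochastic $Q$ has $U_i(Q_i)\ge U_i(P_i)$ for all $i$, with at least one inequality strict. In this setting, the usual supporting prices replace the order of Fact 2.2.

**Fact 6.1 (Supporting Prices).** *If $P$ is ex-ante Pareto efficient, there are rational numbers $\lambda_i>0$, $c_i$ and $p(x)$ such that $\lambda_iU_i(x)\le c_i+p(x)$ for all $i,x$, with equality whenever $P(i,x)>0$.*

*Proof.* The matrix $P$ maximizes $\sum_iU_i(Q_i)$ over bistochastic $Q$ subject to $U_i(Q_i)\ge U_i(P_i)$ for all $i$. Take a rational optimal dual solution, with multipliers $y_i\ge0$ for these constraints, $c_i$ for the rows and $p(x)$ for the columns. Put $\lambda_i=1+y_i$. The claim is dual feasibility together with complementary slackness. ∎

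Let $\Gamma\ge1$ be the largest difference between two prices divided by the smallest positive difference. If all prices are equal, let $\Gamma=1$. Let $K_p=\{a:\langle p,a\rangle\ge0\}$.

### 6.1 The Price Rule

Set $u=\min\{q,\frac1{2n}\}$ and $v=u/(n\Gamma)$. Active players open in increasing order of $p(B(i))$. Ties are broken by increasing $p(A(i))$, and then by index.

To obtain $R^j$ from $X$, each player $i$ that opens before $j$ makes one transfer with $j$.

1. If $p(A(i))\le p(B(i))$, then $i$ receives $u$ of $B(j)$ in return for $A(i)$.
2. If $p(A(i))>p(B(i))$ and $p(B(i))<p(B(j))$, then $i$ receives $\Gamma v$ of $B(j)$ in return for $B(i)$.
3. If $p(A(i))>p(B(i))=p(B(j))$, then $i$ receives $v$ of $A(j)$ in return for $B(i)$.

**Lemma 6.2 (Safety).** *The settlements are bistochastic, and the rule is $K_p$-safe. It satisfies the hypothesis of Lemma 3.2 with $T=4n^3\Gamma$.*

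*Proof.* Each player $i$ gives up at most $u\le q\le1-q$ of one of its items. Player $j$ gives up at most $nu\le1-q$ of $B(j)$ in cases 1 and 2, and at most $nv\le q$ of $A(j)$ in case 3. So no entry becomes negative. The rows of later openers are untouched, which gives (S1).

For (S2), write $d=p(A(i))-p(B(i))$. Relative to $X_i$, the price of row $i$ changes by $-ud$ in $X^0$ and by $vd$ in $X^1$. The settlement raises it by at least the larger of these.

* In case 1, $d\le0$. The increase is at least $-ud$, because $p(B(j))\ge p(B(i))$.
* In case 2, $d>0$. The increase is $\Gamma v\,(p(B(j))-p(B(i)))\ge vd$, by the definition of $\Gamma$.
* In case 3, $d>0$. The increase is at least $vd$, because the tie-breaking gives $p(A(j))\ge p(A(i))$.

Finally, if $q>\frac1{2n}$, then $uv=1/T$. Otherwise, $u=q$ and $v/(u+v)=1/(n\Gamma+1)\ge1/T$. ∎

**Proof of Theorem 1.4.** If the lottery is not efficient, the coalition $\mathcal N$ gains by an exchange.

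Otherwise, run the tournament with the price rule. By Lemma 3.2, it realizes the lottery in $O(\Gamma n^5\log^2W)$ expected rounds. Fix a deviation of a coalition $S$. By Lemma 3.4, $\langle p,Q_h\rangle\ge\langle p,P_h\rangle$ for every $h\notin S$. The total price of all items is fixed, so Fact 6.1 gives
$$\sum_{i\in S}\lambda_iU_i(Q_i)\le\sum_{i\in S}\big(c_i+\langle p,Q_i\rangle\big)\le\sum_{i\in S}\big(c_i+\langle p,P_i\rangle\big)=\sum_{i\in S}\lambda_iU_i(P_i).$$
Since every $\lambda_i$ is positive, no member can gain unless another loses. ∎

**Remark 6.3.** If $P$ maximizes total utility, the dual of the assignment problem gives Fact 6.1 with every $\lambda_i=1$. Then no coalition can raise even its total utility, so side payments do not help.

## 7 Conclusion

Ordinal efficiency, which conflicts with fairness under maximin security, is exactly the condition for a collusion-proof protocol to exist. In particular, PS can be drawn without a trusted authority so that no coalition gains and the possible harm to honest players is arbitrarily small. The cost is that the number of rounds has no absolute bound.

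We leave three questions open.

* Theorem 1.3 uses the exchange of items. If coalitions cannot exchange, does every ordinally efficient lottery have a bounded-round protocol in which no coalition gains?
* Our tosses open the shares one at a time. Can PS be realized by a collusion-proof protocol in polylogarithmically many expected rounds?
* Without exchange, can PS resist misreporting and protocol deviations together? With exchange it cannot, even with a trusted authority. Suppose players 1 and 2 rank $x\succ y\succ z$, and player 3 ranks $z$ first. If players 1 and 3 both report $x\succ z\succ y$, they obtain $z$ surely and $x$ with probability $\frac23$ instead of $\frac12$.
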